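# Double Coupled Canonical Polyadic Decomposition up to Rank N² − 1 in Polynomial Time from a Single Covariance Matrix

Claude

*Autonomous unpublished manuscript*

*Abstract* — Second-order joint blind source separation (J-BSS) of $M$ datasets, each with $N$ channels, leads to a double coupled canonical polyadic decomposition (DC-CPD). The algebraic algorithm introduced with this decomposition needs at least as many covariance matrices as sources, and its working range does not grow with $M$. We show that additional datasets remove both restrictions when the mixing matrices are random. One covariance matrix is enough, so the sources may be stationary and Gaussian. Their cross-covariances are arbitrary, subject to inter-set dependence and to a quantitative form of the pairwise condition known from determined independent vector analysis. We first give an algebraic algorithm that estimates and aligns the mixing vectors of any number of sources, with an error that vanishes as $M$ grows. We then prove that, for Gaussian mixing matrices, sufficiently large $N$ and polynomially many datasets, a Gauss–Newton iteration started from this estimate converges linearly to the exact factors, with high probability, for every number of sources $R\le N^2-1$. The bound is sharp: for $R\ge N^2$, no algorithm can guarantee exact recovery.

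## I. Introduction

Joint blind source separation (J-BSS) identifies several linear mixtures at once by using the dependence between corresponding sources in different datasets. The determined case is well understood. Even stationary Gaussian sources can be separated, unless the covariance matrices of two sources across the datasets agree up to a rescaling of each dataset [9], [10]. This condition involves only pairs of sources.

The underdetermined case, with $R>N$ sources, is harder. Gong, Lin, Cong and De Lathauwer [1] formulated it as a double coupled canonical polyadic decomposition (DC-CPD) of an $M\times M$ grid of $N\times N\times T$ tensors. Building on [3], [4], they solved it by coupled rank-1 detection. Their algorithm needs third factor matrices of full column rank, and hence $T\ge R$ time frames. It also needs $R(R-1)\le N^3(N-1)/2$, or roughly $R\le N^2/\sqrt2$. Neither requirement improves with $M$. Detection mappings of higher order relax the second one, at a cost exponential in the order [2].

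Later results for a single tensor meet similar obstacles. With $T\ge R$ and generic factors, polynomial-time recovery has been proved for $R\le(N-1)^2/4$ [5] and then for $R\le(N-1)(N-2)/2$ [6]. Uniqueness itself is lost once $R\ge(N-1)^2+2$; see [6]. With $T=N$, known methods reach $(2-\epsilon)N$ generic terms [7], or about $N^{3/2}$ random terms [8]. With $T=1$, a single tensor is a matrix and does not determine its factors.

These results leave open what a large number of datasets can contribute to the computation. We answer this for random mixing matrices. *Under a quantitative version of the pairwise condition of the determined case, polynomially many datasets allow exact recovery in polynomial time for every $T\ge1$ and every $R\le N^2-1$.* The sources are not assumed to be generic, and no rank condition is placed on the third factors. To the best of our knowledge, this is the first polynomial-time guarantee for DC-CPD with $T=1$ and $R$ superlinear in $N$. It also appears to be the first, for any $T$, that passes the uniqueness limit $(N-1)^2+1$ of the individual tensors for all large $N$.

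Several ingredients have earlier origins. The transfer operator of Section III is modeled on that of matrix product states [11]. Block diagonalization through an approximate commutant is due to Maehara and Murota [12]. The iteration of Section IV is a form of variable projection [13]. Its analysis uses an additivity argument from the theory of locally linearly dependent operators [14], a net argument in the style of [15], and Hilbert-space concentration for kernel matrices [16].

Section II states the model and its limits. Section III derives the algebraic algorithm. Section IV gives the refinement and our main result, *Theorem 2*. Section V discusses the scope of the results, and Section VI concludes. Two longer proofs are in the appendices.

*Notation:* The symbols $(\cdot)^T$, $(\cdot)^*$ and $(\cdot)^H$ stand for transpose, conjugate and adjoint. We write $\odot$ for the Khatri–Rao product, $e_r$ for a coordinate vector, and $[X,Y]=XY-YX$. We put $\operatorname{avg}_m=M^{-1}\sum_{m=1}^M$. A *family* $Z=(Z_m)$ of scalars, vectors or matrices, indexed by the datasets, has norms
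$$\|Z\|^2=\operatorname{avg}_m\|Z_m\|_F^2,\qquad \|Z\|_\infty=\max_m\|Z_m\|_F .$$
Products and adjoints of matrix families are taken separately for each $m$. Other vectors carry the Euclidean norm. Running times count arithmetic operations and eigenvalue decompositions in exact arithmetic.

## II. Problem Formulation

### A. DC-CPD of cross-covariance tensors

Consider $M\ge3$ datasets $x^{(m)}(t)=A^{(m)}s^{(m)}(t)$, where $A^{(m)}\in\mathbb C^{N\times R}$ has columns $a_r^{(m)}$. Sources with different indices $r$ are uncorrelated. The cross-covariance of datasets $m\ne n$ in frame $t=1,\dots,T$ is
$$\Sigma_t^{(m,n)}=A^{(m)}D_t^{(m,n)}A^{(n)H},\qquad D_t^{(m,n)}=\operatorname{diag}\big(c_1^{(m,n)}(t),\dots,c_R^{(m,n)}(t)\big).\tag{1}$$
Here $c_r^{(m,n)}\in\mathbb C^T$ and $c_r^{(n,m)}=c_r^{(m,n)*}$. Stacking the frames gives the DC-CPD of [1], whose third factor matrix $C^{(m,n)}$ has columns $c_r^{(m,n)}$.

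We discard the auto-covariances by setting $c_r^{(m,m)}=0$ and $\Sigma_t^{(m,m)}=0$. Additive noise that is uncorrelated with the sources and across datasets therefore has no effect. The goal is to find the directions of all $a_r^{(m)}$, up to one permutation of $r$ that is common to all datasets.

### B. Conditions on the sources

*Definition 1:* Let $0<\delta\le1$. The sources are *$\delta$-diverse* if $\|c_r^{(m,n)}\|\le1$ for all $r,m,n$, and the following conditions hold.

- Inter-set dependence: for all $r,m,m'$,
$$\operatorname{avg}_n\|c_r^{(m,n)}\|^2\|c_r^{(m',n)}\|^2\ge\delta.\tag{2}$$
- Pairwise diversity: for all $r\ne s$ and all scalar families $x,y$,
$$\operatorname{avg}_{m,n}\|x_mc_r^{(m,n)}-y_nc_s^{(m,n)}\|^2\ge\delta\,(\|x\|^2+\|y\|^2).\tag{3}$$

Throughout, the vectors $c_r^{(m,n)}$ are deterministic and unknown, while $R$ and $\delta$ are given.

Condition (3) quantifies the classical condition, restricted to cross-covariances. Suppose that
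$$c_r^{(m,n)}=\pm h_mh_n^*\,c_s^{(m,n)}\quad\text{for all }m\ne n,\tag{4}$$
with a fixed sign and nonzero $h_m$. We can then multiply every $[h_ma_r^{(m)},a_s^{(m)}]$ on the right by any fixed matrix that preserves the Hermitian form $\operatorname{diag}(\pm1,1)$. The data (1) do not change, however large $N$ is.

Conversely, let all $c_r^{(m,n)}$ and $c_s^{(m,n)}$ with $m\neq n$ be nonzero, and let the left side of (3) vanish for some $(x,y)\ne0$. Then all $x_m,y_m$ are nonzero. Conjugate symmetry gives $x_my_m^*=x_n^*y_n$ for $m\ne n$, so $x_my_m^*$ is a real constant and (4) follows.

*Example:* Let $T=1$ and $c_r^{(m,n)}=v_{r,m}^Hv_{r,n}$ for $m\neq n$, with independent uniform unit vectors $v_{r,m}\in\mathbb C^2$. These are cross-covariances of stationary Gaussian sources. As $M/\log(2R)\to\infty$, Hoeffding's inequality gives the following, uniformly in all indices and with probability tending to one:

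- The left side of (2) is at least $1/6-o(1)$.
- $\operatorname{avg}_n|c_r^{(m,n)}|^2=1/2+o(1)$.
- For $r\neq s$, the Gram matrix of the vectors $v_{r,m}\otimes v_{s,m}^*$, divided by $M$, has norm $1/4+o(1)$.

Expanding the square in (3) shows that these sources are $1/7$-diverse. Thus $\delta$ need not decrease with $R$, even when $T=1$.

### C. The limit of exact recovery

*Proposition 1:* Let $N\ge2$, $R\ge N^2$ and $T=1$, and let $M$ be sufficiently large. Let the mixing matrices have independent standard complex Gaussian entries. For every estimator there are $1/8$-diverse sources for which it finds the direction of $a_1^{(1)}$ exactly with probability zero.

*Proof:* Scaling the example by $0.99$ shows that the $1/8$-diverse coefficients contain an open ball. Draw them uniformly from this ball. Almost surely, every $A^{(m)}\odot A^{(n)*}$ with $m<n$ has rank $N^2$. Hence the mixing matrices and the blocks $\Sigma_1^{(m,n)}$, $m<n$, have a joint density. The probability that $a_1^{(1)}$ lies on one of $R$ lines computed from these blocks is therefore zero. Fubini's theorem completes the proof. ∎

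## III. Algebraic Algorithm

### A. Basic assumptions and result

In this section the entries of all $A^{(m)}$ are independent, real or complex, with zero mean, unit variance and bounded sub-Gaussian norm. The observed tensors may contain arbitrary errors that respect conjugate symmetry. We assume that each mode-3 fiber of the error has norm at most $\nu$. Put $\Delta=NR\delta^{-1}\log M$.

*Theorem 1:* Let $N\ge4$, let $R$ and $T$ be arbitrary, and let the sources be $\delta$-diverse. The algorithm in Table I runs in polynomial time. With probability at least $1-1/M$, its output satisfies, after one common permutation,
$$\|a_r^{(m)}\|^2\,\sin\angle(\hat a_r^{(m)},a_r^{(m)})\le\Delta^{\kappa_1}(M^{-1/2}+\nu)\quad\text{for all }m,r.\tag{5}$$
The exponent $\kappa_1$ depends only on the sub-Gaussian bound.

The rest of this section derives the algorithm and proves the theorem. Here and in Appendix I, $x\lesssim y$ means $x\le\Delta^{O(1)}y$. We put $\varepsilon=M^{-1/2}+\nu$ and write $X\approx Y$ if $\|X-Y\|\lesssim\varepsilon$.

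With probability at least $1-M^{-3}$, all mixing entries have modulus $\lesssim1$. We may therefore assume that $\varepsilon$ is smaller than any prescribed fixed power of $1/\Delta$, since (5) is otherwise trivial.

We use the following concentration fact. Let $\xi_m$ be a polynomial of bounded degree in the entries of $A^{(m)}$ and $A^{(m)*}$, with deterministic coefficients of modulus $\lesssim1$. For any fixed $j$,
$$|\operatorname{avg}_m(\xi_m-\mathrm E\,\xi_m)|\lesssim M^{-1/2}\quad\text{with probability at least }1-(M\Delta)^{-j}.\tag{6}$$
This follows from the Marcinkiewicz–Zygmund and Markov inequalities, applied to a moment of order $\log(M\Delta)$.

### B. Transfer operator

On families of $R\times R$ matrices, define
$$(\mathcal KZ)_m=\operatorname{avg}_n\sum_tD_t^{(m,n)}Z_nD_t^{(m,n)H}.$$
This operator acts on the $(r,s)$ entries of a family through the Hermitian $M\times M$ matrix $\Gamma_{rs}$ with entries $M^{-1}c_s^{(m,n)H}c_r^{(m,n)}$. Hence $\mathcal K$ is self-adjoint, and
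$$\|\mathcal K\|_F\le R,\qquad\|\mathcal KZ\|_\infty\le\|Z\|.\tag{7}$$

*Lemma 1:* Let $\rho_r$ be the largest eigenvalue of $\Gamma_{rr}$. Let $f_r$ be a corresponding nonnegative eigenvector with $\|f_r\|=1$. Then:

(i) $\sqrt\delta\le\rho_r\le1$, and $\delta\le f_r(m)\le\delta^{-1/2}$ for all $m$.

(ii) The other eigenvalues of $\Gamma_{rr}$ are at most $\rho_r-\delta^{3/2}/2$.

(iii) For $r\ne s$, all eigenvalues of $\Gamma_{rs}$ are at most $\max(\rho_r,\rho_s)-\delta^4$.

*Proof:* The entries of $\Gamma_{rr}$ lie in $[0,1/M]$. By (2), those of $\Gamma_{rr}^2$ are at least $\delta/M$. This gives the bounds on $\rho_r$, and also $f_r\le1/\rho_r$. It follows that $\operatorname{avg}f_r\ge\rho_r$. Thus $\rho_r^2f_r(m)\ge\delta\rho_r$, which proves (i).

The matrix $\Gamma_{rr}^2-\delta\rho_r^2f_rf_r^T/M$ has nonnegative entries and the positive eigenvector $f_r$. Its spectral radius is therefore $(1-\delta)\rho_r^2$. This proves (ii).

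For (iii), write an eigenvector of $\Gamma_{rs}$ with eigenvalue $\lambda$ as $(f_s(m)\xi_m)_m$. Expanding the square gives
$$\operatorname{avg}_{m,n}f_r(m)f_s(n)\|\xi_mc_s^{(m,n)}-\xi_nc_r^{(m,n)}\|^2=(\rho_r+\rho_s-2\lambda)\operatorname{avg}_mf_r(m)f_s(m)|\xi_m|^2 .$$
By (i) and (3), the left side is at least $2\delta^3\|\xi\|^2$. The last average is at most $\|\xi\|^2/\delta$. Hence $\rho_r+\rho_s-2\lambda\ge2\delta^4$. ∎

Put $\tau=\sqrt\delta/4$. For $\mu\in[2\tau,3\tau]$, let $\mathcal S$ be the span of the eigenvectors of $\mathcal K$ with eigenvalues above $\mu$. It contains every family $f_re_re_r^T$. By (7),
$$\dim\mathcal S\le R^2/\tau^2,\qquad\|Z\|_\infty\le\|Z\|/\tau\quad(Z\in\mathcal S).\tag{8}$$

### C. Detection of the source projectors

The leading eigenvectors alone do not separate the sources. An eigenvalue belonging to a pair of strong sources may exceed the eigenvalue $\rho_r$ of a weak one. We instead look for the maps
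$$\Pi_r:Z\mapsto e_re_r^TZ .$$
They commute with $\mathcal K$, and restrict to nonzero orthogonal projectors on $\mathcal S$ that sum to the identity. The next lemma characterizes their span by linear equations.

Let $Z^1,\dots,Z^d$ be an orthonormal basis of $\mathcal S$. For a linear operator $X$ on $\mathcal S$, define the Hermitian form
$$\mathcal E(X)=\|[X,\mathcal K|_{\mathcal S}]\|_F^2+\sum_{k,l}\big\|(Z^k)^H(XZ^l)-(X^HZ^k)^HZ^l\big\|^2.\tag{9}$$

*Lemma 2:* The form $\mathcal E$ vanishes on $\mathcal N=\operatorname{span}(\Pi_1,\dots,\Pi_R)$. For every $X$, we have $\operatorname{dist}_F(X,\mathcal N)^2\lesssim\mathcal E(X)$.

*Proof:* The first claim follows by substitution. Since $\mathcal E(X^H)=\mathcal E(X)$, the parallelogram law reduces the second claim to self-adjoint $X$. Put $\omega=\mathcal E(X)^{1/2}$. By the Cauchy–Schwarz inequality,
$$\|Y^H(XZ)-(XY)^HZ\|\le\omega\|Y\|\|Z\|\qquad(Y,Z\in\mathcal S).$$
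Take $Y=\Phi=\operatorname{diag}(f_1,\dots,f_R)\in\mathcal S$, and put $\Xi=\Phi^{-1}(X\Phi)^H$. Lemma 1(i) gives
$$\|XZ-\Xi Z\|\lesssim\omega\|Z\|\qquad(Z\in\mathcal S).\tag{10}$$
Since $X\Phi=\Xi^H\Phi$, the choice $Z=\Phi$ gives $\|\Xi-\Xi^H\|\lesssim\omega$.

Next take $Z=f_se_se_s^T$, so that $\mathcal KZ=\rho_sZ$. The first term of (9) gives $\|(\mathcal K-\rho_sI)XZ\|\le\omega$. Together with (10), this yields
$$\|(\Gamma_{rs}-\rho_sI)(\Xi_{rs}f_s)\|\lesssim\omega\quad\text{for all }r,s.$$
If $r\ne s$ and $\rho_s\ge\rho_r$, Lemma 1(iii) gives $\|\Xi_{rs}\|\lesssim\omega$. The bound on $\Xi-\Xi^H$ covers the other off-diagonal entries. If $r=s$, Lemma 1(ii) gives $\|\Xi_{ss}-x_s\|\lesssim\omega$ for some constant $x_s$. By (8) and (10), $\|X-\sum_sx_s\Pi_s\|_F\lesssim\omega$. ∎

### D. DC-CPD via the source projectors

It remains to compute these objects from the data.

(*i*) *Estimate a basis of $\mathcal S$.*

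For channels $i,j$, form the $M\times M$ matrix
$$(K_{ij})_{m,n}=M^{-1}\sum_t\big(\Sigma_t^{(m,n)}\big)_{i,1}\big(\Sigma_t^{(m,n)}\big)_{j,2}^*\tag{11}$$
from the observed tensors. The matrix $K=K_{12}$ is Hermitian. Choose $\mu\in[2\tau,3\tau]$ as far as possible from its spectrum. Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ hold the eigenvalues above $\mu$. Let $y^1,\dots,y^d$ be corresponding eigenvectors, orthonormal as families. Define $N\times N$ matrices $F_m^k$ by
$$(F_m^k)_{i,j}=\lambda_k^{-1}(K_{ij}y^k)_m.\tag{12}$$

*Lemma 3:* With probability at least $1-M^{-2}$, the space $\mathcal S$ has an orthonormal basis $Z^1,\dots,Z^d$ in which $\mathcal K|_{\mathcal S}\approx\Lambda$, and
$$F_m^k\approx A^{(m)}Z_m^kA^{(m)H}\quad\text{for all }m,k.$$

The proof is in Appendix I. We use this basis to identify $\mathcal S$ with $\mathbb C^d$.

(*ii*) *Estimate the form $\mathcal E$ and its null space.*

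For $i\in\{1,4\}$, let $\Psi_m^i$ be the $d\times d$ matrix whose $(k,l)$ entry is $(F_m^k)_{i,2}^*(F_m^l)_{i,3}$. Put
$$\hat{\mathcal E}(X)=\|[X,\Lambda]\|_F^2+\operatorname{avg}_m\operatorname{Re}\operatorname{tr}\big([X,\Psi_m^1]^H[X,\Psi_m^4]\big).\tag{13}$$
We claim that $\hat{\mathcal E}\approx\mathcal E$.

Let $g_1,\dots,g_4$ be the first four rows of $A^{(m)}$. They are independent, and $\mathrm E\,g_i^Hg_i=I$. For deterministic matrices $Y_1,\dots,Y_4$, averaging first over $g_1,g_4$ and then over $g_2,g_3$ gives
$$\mathrm E\big\{(g_1Y_1g_2^H)(g_1Y_2g_3^H)^*(g_4Y_3g_2^H)^*(g_4Y_4g_3^H)\big\}=\operatorname{tr}\big((Y_1^HY_2)^HY_3^HY_4\big).\tag{14}$$
Fix an orthonormal basis of the spectral subspace of $\mathcal K$ above $\tau$. This subspace is deterministic, contains $\mathcal S$, and obeys (8). Apply (6) to the product in (14) for all quadruples of basis families. By multilinearity, with probability at least $1-M^{-2}$, the estimate extends to all quadruples of unit families in $\mathcal S$. In particular it holds for the random basis $Z^k$. Lemma 3 then gives
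$$\operatorname{avg}_m(\Psi_m^1)_{k,l}^*(\Psi_m^4)_{k',l'}\approx\big\langle (Z^k)^HZ^l,\,(Z^{k'})^HZ^{l'}\big\rangle .$$
The family inside the last norm of (9) equals $\sum_j\big((Z^k)^HZ^jX_{j,l}-X_{k,j}(Z^j)^HZ^l\big)$. Expanding (9) and (13) now proves the claim.

Let $\hat{\mathcal N}$ be the span of the $R$ lowest eigenvectors of $\hat{\mathcal E}$. By Lemma 2 and the Davis–Kahan theorem [17], the orthogonal projectors onto $\hat{\mathcal N}$ and $\mathcal N$ differ by $\lesssim\varepsilon$.

(*iii*) *Compute the projectors and the mixing vectors.*

Project a standard complex Gaussian $d\times d$ matrix onto $\hat{\mathcal N}$ and take its Hermitian part. With $\mathcal N$ in place of $\hat{\mathcal N}$, the result would be $\sum_rx_r\Pi_r$, where the $x_r$ are independent real Gaussians of variance at least $1/(2d)$. With probability at least $1/2$, they are separated by $1/(R^2\sqrt d)$.

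Make $\lceil3\log_2M\rceil$ such draws. Keep the one that maximizes the $(R-1)$th largest gap between consecutive eigenvalues, and cut its spectrum at the $R-1$ largest gaps. (For $R=1$ no cut is needed.) With probability at least $1-M^{-2}$, all draws have norm $\lesssim1$ and at least one has the stated separation. The Weyl and Davis–Kahan theorems then give spectral projectors $\hat\Pi_r\approx\Pi_r$, after relabeling.

Write $F_m(v)=\sum_kv_kF_m^k$, and let $\hat a_r^{(m)}$ be the dominant left singular vector of
$$\big[F_m(\hat\Pi_re_1),\dots,F_m(\hat\Pi_re_d)\big].\tag{15}$$
Up to an error $\lesssim\varepsilon$, the $k$th block is $A^{(m)}e_re_r^TZ_m^kA^{(m)H}$. The matrix formed from these exact blocks has rank one, with column space spanned by $a_r^{(m)}$. Since $f_re_re_r^T$ is a unit element of $\mathcal S$, its norm is at least $f_r(m)\|a_r^{(m)}\|^2\ge\delta\|a_r^{(m)}\|^2$. Wedin's theorem [17] gives (5) and completes the proof of Theorem 1. ∎

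**TABLE I. Algebraic algorithm**

| Step | Input: the tensors (1), $R$ and $\delta$ |
|---|---|
| 1 | Form (11), diagonalize $K$, choose $\mu$, and compute (12). |
| 2 | Compute the span $\hat{\mathcal N}$ of the $R$ lowest eigenvectors of (13). |
| 3 | Obtain $\hat\Pi_1,\dots,\hat\Pi_R$ from random elements of $\hat{\mathcal N}$, as in (*iii*). |
| 4 | Return the dominant left singular vectors $\hat a_r^{(m)}$ of (15). |

## IV. Optimization Based Algorithm

### A. Gauss–Newton iteration and main result

Put $B^{(n)}=A^{(n)*}$, with columns $b_r^{(n)}$. For two $N\times R$ matrices $A,B$, let $P_{A,B}$ be the orthogonal projector of $\mathbb C^{N\times N}$ onto the complement of $\operatorname{span}(a_1b_1^T,\dots,a_Rb_R^T)$.

Given estimates $\hat A^{(m)}$ with unit columns, put $\hat B^{(n)}=\hat A^{(n)*}$ and $\hat P_{m,n}=P_{\hat A^{(m)},\hat B^{(n)}}$. Each iteration minimizes the following expression over two families $\alpha,\beta$ of $N\times R$ matrices, with columns $\alpha_{m,r}$ and $\beta_{m,r}$:
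$$\begin{aligned}&\operatorname{avg}_{m,n}\sum_t\big\|\hat P_{m,n}\big(\alpha_m\hat D_t^{(m,n)}\hat B^{(n)T}+\hat A^{(m)}\hat D_t^{(m,n)}\beta_n^T-\Sigma_t^{(m,n)}\big)\big\|_F^2\\&\qquad+\operatorname{avg}_m\sum_r\big(|\hat a_r^{(m)H}\alpha_{m,r}|^2+|\hat b_r^{(m)H}\beta_{m,r}|^2\big).\end{aligned}\tag{16}$$
The penalty in the second line fixes the scaling. Since $\alpha$ and $\beta$ are separate unknowns, this is a complex linear least squares problem.

**TABLE II. One refinement iteration**

| Step | Input: the tensors (1) and estimates $\hat A^{(m)}$ with unit columns |
|---|---|
| 1 | Fit each $\hat C^{(m,n)}$ by minimum-norm least squares. Shrink any column of norm above $4N\log M$ to that norm. This defines $\hat D_t^{(m,n)}$. |
| 2 | Minimize (16). |
| 3 | Replace $\hat A^{(m)}$ by $\hat A^{(m)}+\alpha_m$ and normalize its columns. |

*Theorem 2:* There are absolute constants $N_0$ and $\kappa_2$ with the following property. Let
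$$N\ge N_0,\qquad R\le N^2-1,\qquad T\ge1,\qquad M\ge(N/\delta)^{\kappa_2}.$$
Let the sources be $\delta$-diverse, let the mixing matrices have independent standard complex Gaussian entries, and let (1) be observed exactly. Start the iteration of Table II from the output of Table I. With probability at least $1-M^{-1/3}$, after one common permutation, the $k$th iterate satisfies
$$\max_{m,r}\tan\angle(\hat a_r^{(m)},a_r^{(m)})\le2^{-k}\quad\text{for every }k\ge0.$$
Thus all mixing matrices are obtained to any accuracy $\epsilon$, in time polynomial in $M$, $N$, $T$ and $\log(1/\epsilon)$.

By Proposition 1, the bound $N^2-1$ cannot be increased.

### B. Conditioning at the solution

For the rest of this section and in Appendix II, we put $\theta=M^{-\eta}$. The notation $x\lesssim y$ now means $x\le\theta^{-O(1)}y$, with an absolute exponent that does not depend on $\eta$. We choose the constants in the following order: first $\eta>0$ small, then $N_0$ large, then $\kappa_2$ large. In particular, we may assume that $(N/\delta)^{100}\le1/\theta$ and $4N\log M\le1/\theta$.

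Normalize the true mixing vectors, and absorb their lengths into the $c_r^{(m,n)}$. Let $Q(\alpha,\beta)$ be the expression (16), evaluated at these true factors and with the terms $\Sigma_t^{(m,n)}$ deleted.

*Theorem 3:* Under the assumptions of Theorem 2, the following statements hold with probability at least $1-M^{-1/3}/2$.

(i) Before normalization, $\theta^2\le\|a_r^{(m)}\|^2\le4N\log M$ for all $m,r$.

(ii) $Q(\alpha,\beta)\gtrsim\|\alpha\|^2+\|\beta\|^2$ for all $\alpha,\beta$.

(iii) Call a pair $m\ne n$ *bad* if $\sigma_{\min}(A^{(m)}\odot B^{(n)})<M^{-1/6}$ after normalization. Every row and column of the grid contains at most $M^{5/6}$ bad pairs.

The proof is in Appendix II. Statement (ii) is the main difficulty. For $R=N^2-1$ and $T=1$, each tensor contributes only one scalar equation.

### C. Proof of Theorem 2

Assume the conclusions of Theorems 1 and 3. Let $\epsilon$ be the largest tangent error of the current iterate. By (5) and Theorem 3(i), we initially have $\epsilon\le M^{-1/3}$. It suffices to show that every iteration in this region halves $\epsilon$.

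Choose the phases of the true unit columns so that $\hat a_r^{(m)H}a_r^{(m)}>0$. This changes $Q$ only by a unitary substitution. A multiple of $a_r^{(m)}$ then equals $\hat a_r^{(m)}+\alpha^0_{m,r}$, where $\alpha^0_{m,r}\perp\hat a_r^{(m)}$ and $\|\alpha^0_{m,r}\|\le\epsilon$. Put $\beta^0=\alpha^{0*}$. Suppressing the indices $m,n$, we have
$$\Sigma_t=(\hat A+\alpha^0)\tilde D_t(\hat B+\beta^0)^T,$$
where the rescaled third factor satisfies $\|\tilde C-C\|_F\lesssim\epsilon$. Since $\hat P$ annihilates $\hat A\tilde D_t\hat B^T$,
$$\begin{aligned}\hat P\Sigma_t&=\hat P(\alpha^0\hat D_t\hat B^T+\hat A\hat D_t\beta^{0T})+w_t,\\ w_t&=\hat P\big(\alpha^0(\tilde D_t-\hat D_t)\hat B^T+\hat A(\tilde D_t-\hat D_t)\beta^{0T}+\alpha^0\tilde D_t\beta^{0T}\big).\end{aligned}\tag{17}$$
For $m=n$ all these terms vanish.

For a pair that is not bad, the Khatri–Rao product has smallest singular value at least $M^{-1/6}$ and is perturbed by $\lesssim M^{-1/3}$. Hence $\hat P$ and $\hat C$ differ from their true values by $\lesssim M^{-1/6}$. By Theorem 3(i), the shrinking step does not increase the error. So $(\sum_t\|w_t\|_F^2)^{1/2}\lesssim\epsilon M^{-1/6}$. For a bad pair, shrinking ensures that $\|\hat C\|_F\lesssim1$, and the same quantity is $\lesssim\epsilon$.

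Let $H$ be the self-adjoint operator of the quadratic part of (16). Average the preceding estimates over rows and columns, using Theorem 3(iii). The form of $H$ then differs from $Q$ by $\lesssim M^{-1/6}(\|\alpha\|^2+\|\beta\|^2)$. For small $\eta$, Theorem 3(ii) gives $\lambda_{\min}(H)\gtrsim1$.

The penalty vanishes at $(\alpha^0,\beta^0)$. By (17), the error $z=(\alpha-\alpha^0,\beta-\beta^0)$ of the minimizer therefore solves $Hz=g$, where each block of $g$ is a row or column average of terms linear in $w$. Thus $\|g\|_\infty\lesssim\epsilon M^{-1/6}$, and $\|z\|\lesssim\|g\|_\infty$.

Split $H=H_0+H_1$, where $H_0$ has one diagonal block for each $\alpha_m$ and each $\beta_n$. These blocks have smallest eigenvalue $\gtrsim1$. The blocks of $H_1$ have norm $\lesssim1/M$, so $\|H_1z\|_\infty\lesssim\|z\|$. From $z=H_0^{-1}(g-H_1z)$ we obtain
$$\|z\|_\infty\lesssim\epsilon M^{-1/6}.$$
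For small $\eta$, this is at most $\epsilon/4$. Each updated column is thus within $\epsilon/4$ of a multiple of the true column that has norm at least one. Its tangent error is at most $\epsilon/2$. ∎

## V. Discussion

### A. Datasets vs. time frames

Table III compares the working conditions. The methods are complementary: [1] needs many frames and only two datasets, whereas Theorem 2 needs many datasets and only one frame.

**TABLE III. Working conditions**

| | Mixing matrices | Frames | Sources | Recovery |
|---|---|---|---|---|
| Single CPD [6] | generic | $T\ge R$ | $R\le(N-1)(N-2)/2$ | exact |
| DC-CPD [1] | rank condition | $T\ge R$ | at most about $N^2/\sqrt2$ | exact |
| Theorem 2 | Gaussian | $T\ge1$ | $R\le N^2-1$ | exact |
| Theorem 1 | sub-Gaussian | $T\ge1$ | any $R$ | error (5) |

Polynomial growth of $M$ cannot be avoided. The directions involve $2M(N-1)R$ real unknowns. Eliminating the third factors leaves $M(M-1)T(N^2-R)$ real equations. For $T=1$ and $R=N^2-1$, a generic decomposition can therefore be isolated only if $M-1\ge2(N-1)(N^2-1)$.

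### B. Finite samples

Suppose that $T=1$, and that the sources and the sensor noise are Gaussian with bounded variances. With high probability, the sample covariance of $L\geq\log M$ independent snapshots satisfies $\nu\le\Delta^{O(1)}L^{-1/2}$. The right side of (5) becomes $\Delta^{O(1)}(M^{-1/2}+L^{-1/2})$. The required record length thus depends only polylogarithmically on $M$.

### C. Limitations

The exponents and $N_0$ have not been optimized, and the proofs give large values. We make no claim about performance with few datasets. The initialization relies on independent, isotropic mixing rows, so it does not cover structured steering matrices. Theorem 2 recovers the true factors, and Theorem 3 shows that they form an isolated solution. We have not proved that no other exact decomposition exists far from them.

## VI. Conclusion

With random mixing matrices, additional datasets can replace the temporal nonstationarity used by earlier DC-CPD algorithms. Inter-set dependence and pairwise diversity suffice to estimate the mixing vectors of any number of sources in polynomial time. For large $N$ and Gaussian mixing, they suffice for exact recovery up to $R=N^2-1$, the largest value for which such a guarantee is possible. The smallest number of datasets needed for efficient recovery remains open.

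## Appendix I: Proof of Lemma 3

Define $(U_{ij}Z)_m=(A^{(m)}Z_mA^{(m)H})_{i,j}$, and put $U=U_{12}$. Then $(U^Hy)_n=y_nA^{(n)H}e_1e_2^TA^{(n)}$. For exact data, substitution in (11) gives $K_{ij}=U_{ij}\mathcal KU^H$. In general,
$$\|(K_{ij}-U_{ij}\mathcal KU^H)y\|_\infty\lesssim\nu\|y\|.\tag{18}$$

The first two rows of each mixing matrix are independent and isotropic, so $\mathrm E\,U^HU=I$. Each matrix entry of $\mathcal K(U^HU-I)\mathcal K$ is $M^{-1}$ times a centered average of the form (6). With the probability stated in the lemma, we therefore have $\|U_{ij}\|\lesssim1$ and
$$\|\mathcal K(U^HU-I)\mathcal KZ\|_\infty\lesssim M^{-1/2}\|Z\|\quad\text{for all }Z.\tag{19}$$
Also $\|K\|_F\lesssim1$, so $K$ has $\lesssim1$ eigenvalues in $[2\tau,3\tau]$. The distance $\gamma$ from $\mu$ to its spectrum is thus $\gtrsim1$.

Let $Y$ be the isometry with $Ye_k=y^k$, and put $V=\mathcal KU^HY\Lambda^{-1}$. Equations (18) and (19) give
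$$UV\approx Y,\qquad V^HV\approx(UV)^HUV\approx I,\qquad\mathcal KV\approx\mathcal KU^HUV\approx V\Lambda.\tag{20}$$
By (7) and (19), the last relation also holds with $\|\cdot\|_\infty$ on the range.

Let $P$ be the orthogonal projector onto $\mathcal S$. Since $\lambda_k\ge\mu+\gamma$, (20) gives $PV\approx V$. Hence $PV$ is injective, and $\dim\mathcal S\ge d$.

Conversely, let $Z\in\mathcal S$ be a unit eigenvector with eigenvalue $\lambda>\mu$. By (19), $\mathcal KU^HUZ\approx\lambda Z$, and so $KUZ\approx\lambda UZ$. The discarded eigenvalues of $K$ are at most $\mu-\gamma$. Hence $UZ\approx YY^HUZ$, and
$$Z\approx\lambda^{-1}\mathcal KU^HUZ\approx\lambda^{-1}V\Lambda Y^HUZ .$$
By (8), every unit element of $\mathcal S$ is therefore within $\lesssim\varepsilon$ of the range of $V$. This gives $\dim\mathcal S=d$.

The polar factor $V_0$ of $PV$ is a unitary map from $\mathbb C^d$ onto $\mathcal S$. It satisfies $V_0\approx V$ and $\mathcal KV_0\approx V_0\Lambda$. In the identity
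$$(V-V_0)\Lambda=(V\Lambda-\mathcal KV)+\mathcal K(V-V_0)+(\mathcal KV_0-V_0\Lambda),$$
the three terms are $\lesssim\varepsilon$ in $\|\cdot\|_\infty$, by (20), (7) and (8), respectively. Put $Z^k=V_0e_k$. By (12) and (18),
$$(F_m^k)_{i,j}\approx(U_{ij}Ve_k)_m\approx(U_{ij}Z^k)_m$$
uniformly in $m$. ∎

## Appendix II: Proof of Theorem 3

We first prove a version of (ii) in expectation, in which the perturbations are arbitrary functions of the mixing matrices. We then transfer it to the finite grid.

### A. Normalization

A standard complex Gaussian vector $a$ satisfies $\Pr(\|a\|^2<\theta^2)\le\theta^{2N}$ and $\Pr(\|a\|^2>4N\log M)\le NM^{-4}$. So (i) fails with probability at most $M^{-2}$.

Condition on lengths $\ell_r^m$ that satisfy (i). The normalized columns are independent uniform unit vectors. Normalization replaces $c_r^{(m,n)}$ by $\ell_r^m\ell_r^nc_r^{(m,n)}$. We have
$$x_m\ell_r^m\ell_r^nc_r^{(m,n)}-y_n\ell_s^m\ell_s^nc_s^{(m,n)}=\ell_s^m\ell_r^n\Big(x_m\frac{\ell_r^m}{\ell_s^m}c_r^{(m,n)}-y_n\frac{\ell_s^n}{\ell_r^n}c_s^{(m,n)}\Big).$$
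The new coefficients therefore satisfy (3) with a constant $\gtrsim1$. They also satisfy
$$\|c_r^{(m,n)}\|\lesssim1,\qquad\operatorname{avg}_n\|c_r^{(m,n)}\|^2\gtrsim1.\tag{21}$$

Any $j<N$ orthonormal coordinates of a uniform unit vector in $\mathbb C^N$ have joint density at most $(N/\pi)^j$. Consequently,
$$\Pr(\text{these coordinates lie in a given ball of radius }h)\le(Nh^2)^j.\tag{22}$$

### B. The annihilator of random rank-1 matrices

Let $\mathcal W$ be a space of $N\times N$ matrices. We say that a pair of vectors $(a,a')$ *separates* $\mathcal W$ if
$$\|W^Ta+W'^Ta'\|^2\ge\theta^2(\|W\|_F^2+\|W'\|_F^2)\quad\text{for all }W,W'\in\mathcal W.$$

*Lemma 4:* Fix an integer $k\geq1$, and let $N$ be sufficiently large in terms of $k$. Let $a$, $a'$ and $a_v,b_v$, $v=1,\dots,N^2-2$, be independent uniform unit vectors. The space
$$\mathcal W=\{W:a_v^TWb_v=0\text{ for all }v\}$$
almost surely has dimension two. With probability at least $1-\theta^k$, it is separated by $(a,a')$.

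*Proof:* Rank-1 matrices span $\mathbb C^{N\times N}$, so the $a_vb_v^T$ are almost surely independent. This gives the dimension. Put $h=\sqrt\theta\le N^{-50}$ and $j=2k+40$.

Suppose that some $W\in\mathcal W$ has $\|W\|_F=1$ and $\sigma_{j+1}(W)<h$. Write its best rank-$j$ approximation as $XY^T$, where $X,Y\in\mathbb C^{N\times j}$ have spectral norm at most one. Approximate $X$ and $Y$ by points of an $h$-net for that norm. This produces a matrix $W_0$, from a fixed set of at most $(3/h)^{4Nj}$ matrices, such that
$$\sigma_1(W_0)\ge1/N,\qquad|a_v^TW_0b_v|\le3h\quad\text{for all }v.$$
For fixed $W_0$, (22) shows that $\|W_0b_v\|<\sqrt h/N$ has probability at most $Nh$. Outside this event, $|a_v^TW_0b_v|\le3h$ has probability at most $9N^3h$. The sum of these bounds is at most $\sqrt h$. Thus such a $W$ exists with probability at most
$$(3/h)^{4Nj}h^{(N^2-2)/2}\le\theta^k/2 .$$

Now fix $\mathcal W$ containing no such $W$. Fix $W,W'\in\mathcal W$ with $\|W\|_F^2+\|W'\|_F^2=1$, where without loss of generality $\|W\|_F\ge1/2$. Given $a'$, the inequality $\|W^Ta+W'^Ta'\|\le3\theta$ confines $j$ orthonormal coordinates of $a$ to a ball of radius $6h$. Its probability is at most $(36N\theta)^j\le\theta^{j/2}$. A union bound over a $\theta$-net of the unit sphere of $\mathcal W^2\cong\mathbb C^4$ shows that separation fails with probability at most $(3/\theta)^8\theta^{j/2}\le\theta^k/2$. ∎

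### C. Regular configurations

Let $a_u,b_u$, $u=1,\dots,N^2-1$, be independent uniform unit vectors. Let $A$ and $B$ hold the first $R$ of each kind. The remaining vectors are auxiliary.

Let $L$ be the span of all $a_ub_u^T$, and let $L_u$ be the span with the $u$th term omitted. Put
$$\mathcal W_u=\{W:a_v^TWb_v=0\text{ for all }v\ne u\},\qquad h_u=\operatorname{dist}(a_ub_u^T,L_u).$$
Let $\Omega_u$ be the event that both of the following hold:

- With probability at least $3/4$ over a further uniform unit vector $a'$, the pair $(a_u,a')$ separates $\mathcal W_u$.
- $\|Wb_u\|\ge\theta\|W\|_F$ for all $W\in\mathcal W_u$.

The first property implies $\|W^Ta_u\|\ge\theta\|W\|_F$ on $\mathcal W_u$.

Let $\Omega_0$ be the event that all $\Omega_u$ hold, and that $\sin\angle(a_r,a_s)\ge\theta$ and $\sin\angle(b_r,b_s)\ge\theta$ for all $r\ne s$. Apply Lemma 4 and its transposed version with $k\ge5/\eta$. Together with Markov's inequality and (22), they give $\Pr(\Omega_0^c)\le M^{-4}$. Define
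$$G=\{A:\Pr(\Omega_0^c\mid A)\le1/M\},\qquad G'=\{B:\Pr(\Omega_0^c\mid B)\le1/M\}.$$
Both sets have probability at least $1-M^{-3}$, and both are invariant under changes of the column phases. With probability at least $1-2M^{-2}$, all $A^{(m)}$ lie in $G$ and all $B^{(m)}$ lie in $G'$.

For a unit $W\in\mathcal W_u$ we have $h_u\ge|a_u^TWb_u|$, and $\mathcal W_u$ is independent of $(a_u,b_u)$. Applying (22) to $b_u$ gives
$$\Pr\big(\Omega_0^c\cup\{\min_uh_u<h\}\mid A\big)\le M^{-1}+N^3h^2/\theta^2\qquad(A\in G).\tag{23}$$
Applying it to $a_u$ gives the same bound conditionally on $B\in G'$.

We have $\sigma_{\min}(A\odot B)\ge\min_uh_u/N$. Given $A^{(m)}\in G$, the pairs in row $m$ are therefore bad with probability $\lesssim M^{-1/3}$, independently of one another. Badness is symmetric in $m,n$. Hoeffding's inequality proves (iii), apart from a further event of probability at most $M^{-2}$.

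Finally, put $\Omega=\Omega_0\cap\{\min_uh_u\ge\theta^2\}$. By (23),
$$\Pr(\Omega\mid A)\ge\tfrac12\ \text{ on }G,\qquad\Pr(\Omega\mid B)\ge\tfrac12\ \text{ on }G'.\tag{24}$$

### D. Reduction to two sources

The next lemma is the key use of double coupling. A perturbation of $A$ must be the same for every $B$, and conversely. This prevents it from being absorbed by the other rank-1 terms.

*Lemma 5:* Let $r,s\le R$, possibly equal. Let $x(A)$ and $y(B)$ be square-integrable functions with values in $\mathbb C^N$, and put $S=x(A)b_r^T+a_sy(B)^T$. Then
$$\mathrm E\big\{1_\Omega\operatorname{dist}^2\big(S,\operatorname{span}(a_rb_r^T,a_sb_s^T)\big)\big\}\lesssim\mathrm E\|P_{A,B}S\|_F^2 .$$

*Proof:* Fix $u\notin\{r,s\}$, and condition on all vectors except $a=a_u$ and $b=b_u$. Choose an orthonormal basis $W_1,W_2$ of $\mathcal W_u$. The map
$$\pi(X)=\big(\operatorname{tr}W_1^TX,\ \operatorname{tr}W_2^TX\big)$$
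satisfies $\|\pi(X)\|=\operatorname{dist}(X,L_u)$. Since $b_r$ and $a_s$ are fixed,
$$\pi(S)=p(a)+p'(b)$$
for two functions $p,p'$ with values in $\mathbb C^2$.

For $q\in\mathbb C^2$, put $W[q]=q_1W_2-q_2W_1$, so that $\|W[q]\|_F=\|q\|$. Define
$$\phi(a,b)=a^TW[p(a)+p'(b)]\,b=\det\big(\pi(S),\pi(ab^T)\big).$$
Since $\|\pi(ab^T)\|\le1$, we have $|\phi(a,b)|\le\operatorname{dist}(S,L)\le\|P_{A,B}S\|_F$.

Let $a'$ be an independent copy of $a$. The vector $a''=(a+a')/\|a+a'\|$ is also uniform. The terms containing $p'(b)$ cancel in
$$\phi(a,b)+\phi(a',b)-\|a+a'\|\,\phi(a'',b)=\big(a^TW[p(a)-p(a'')]+a'^TW[p(a')-p(a'')]\big)b .$$
The left side has mean square at most $16\,\mathrm E|\phi|^2$. The row vector on the right does not depend on $b$, so its mean squared norm is at most $16N\,\mathrm E|\phi|^2$. Let $\mathcal A$ be the event that $(a,a')$ separates $\mathcal W_u$. It follows that
$$\mathrm E\{1_{\mathcal A}\|p(a)-p(a')\|^2\}\le32N\theta^{-2}\,\mathrm E|\phi|^2 .$$
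With $q=p(a)+p'(b)$, we have $a'^TW[q]b=\phi(a',b)+a'^TW[p(a)-p(a')]b$. Hence
$$\mathrm E\{1_{\mathcal A}|a'^TW[q]b|^2\}\lesssim\mathrm E|\phi|^2.\tag{25}$$

Fix $(a,b)$ for which $\Omega_u$ holds. By (22), $|a'^TW[q]b|^2\ge\theta^2\|q\|^2/(4N)$ with probability at least $3/4$ over $a'$. This event and $\mathcal A$ hold together with probability at least $1/2$. Insert this in (25) and remove the conditioning:
$$\mathrm E\{1_{\Omega_u}\operatorname{dist}^2(S,L_u)\}\lesssim\mathrm E\|P_{A,B}S\|_F^2.\tag{26}$$

Now write $S=\sum_ud_ua_ub_u^T+S^\perp$, with $S^\perp\perp L$. Then $\|S^\perp\|_F\le\|P_{A,B}S\|_F$ and $|d_u|h_u\le\operatorname{dist}(S,L_u)$. On $\Omega$ we have $h_u\ge\theta^2$. Summing (26) over $u\notin\{r,s\}$ proves the lemma. ∎

### E. The inequality in expectation

Let $\alpha_m(A)$ and $\beta_n(B)$ be square-integrable $N\times R$ matrix functions that vanish outside $G$ and $G'$, respectively. Define
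$$\begin{aligned}\bar Q(\alpha,\beta)={}&\mathrm E\operatorname{avg}_{m,n}\sum_t\big\|P_{A,B}\big(\alpha_m(A)D_t^{(m,n)}B^T+AD_t^{(m,n)}\beta_n(B)^T\big)\big\|_F^2\\&+\mathrm E\operatorname{avg}_m\sum_r\big(|a_r^H\alpha_{m,r}(A)|^2+|b_r^H\beta_{m,r}(B)|^2\big).\end{aligned}$$
We claim that
$$\bar Q(\alpha,\beta)\gtrsim\mathrm E\|\alpha(A)\|^2+\mathrm E\|\beta(B)\|^2.\tag{27}$$
The components of $\alpha_{m,r}$ along $a_r$, and of $\beta_{n,r}$ along $b_r$, do not affect the first line. The second line equals their squared norm. We may therefore assume that these components vanish.

Expand $\alpha$ and $\beta$ in Fourier series in the column phases of $A$ and $B$, with frequencies $\omega,\omega'\in\mathbb Z^R$. The Fourier components retain the support and orthogonality conditions. The argument of $P_{A,B}$ has $(\omega,\omega')$ component
$$\sum_r1_{\{\omega'=e_r\}}\,c_r^{(m,n)}(t)\,\alpha_{m,r}^\omega b_r^T+\sum_s1_{\{\omega=e_s\}}\,c_s^{(m,n)}(t)\,a_s(\beta_{n,s}^{\omega'})^T .$$
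Each sum has at most one nonzero term. Each $\alpha_{m,r}^\omega$ and each $\beta_{n,s}^{\omega'}$ occurs for exactly one pair of frequencies. Moreover, $P_{A,B}$ does not depend on the phases. By Parseval's identity, it suffices to prove (27) when the argument of $P_{A,B}$ is
$$S_t^{(m,n)}=c_r^{(m,n)}(t)\,x_m(A)b_r^T+c_s^{(m,n)}(t)\,a_sy_n(B)^T,\qquad x_m\perp a_r,\quad y_n\perp b_s,$$
for one pair $r,s$. Put
$$\psi_{m,n}=\sum_t\operatorname{dist}^2\big(S_t^{(m,n)},\operatorname{span}(a_rb_r^T,a_sb_s^T)\big).$$

If $r=s$, orthogonality gives $\psi_{m,n}=\|c_r^{(m,n)}\|^2(\|x_m\|^2+\|y_n\|^2)$.

If $r\ne s$, write on $\Omega$
$$x_m=x_m^\perp+\zeta_m(I-a_ra_r^H)a_s,\qquad y_n=y_n^\perp-\zeta_n'(I-b_sb_s^H)b_r,$$
with $x_m^\perp\perp a_r,a_s$ and $y_n^\perp\perp b_r,b_s$. The distance from $a_sb_r^T$ to $\operatorname{span}(a_rb_r^T,a_sb_s^T)$ is at least $\theta^2$. To see this, project its first factor off $a_r$ and its second factor off $b_s$. Hence
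$$\psi_{m,n}\ge\|c_r^{(m,n)}\|^2\|x_m^\perp\|^2+\|c_s^{(m,n)}\|^2\|y_n^\perp\|^2+\theta^4\|\zeta_mc_r^{(m,n)}-\zeta_n'c_s^{(m,n)}\|^2 .$$

In both cases, (21) and (3) give $\operatorname{avg}_{m,n}\psi_{m,n}\gtrsim\|x(A)\|^2+\|y(B)\|^2$ on $\Omega$. By (24) and the support conditions,
$$\mathrm E\{1_\Omega\operatorname{avg}_{m,n}\psi_{m,n}\}\gtrsim\mathrm E\|x(A)\|^2+\mathrm E\|y(B)\|^2 .$$
Applying Lemma 5 to each $S_t^{(m,n)}$ proves (27).

### F. Transfer to the finite grid

Collect the frames and the two penalty terms into one vector. The $(m,n)$ summand of $\bar Q$ then takes the form
$$\|J_{m,n}(A,B)\alpha_m+J'_{m,n}(A,B)\beta_n\|^2,$$
where the linear maps $J_{m,n},J'_{m,n}$ have Frobenius norm $\lesssim1$. The summand of $Q$ is the same expression at $(A^{(m)},B^{(n)})$. Put
$$H_m(A)=\operatorname{avg}_n\mathrm E_B\,J_{m,n}^HJ_{m,n},\qquad H'_n(B)=\operatorname{avg}_m\mathrm E_A\,J_{m,n}'^HJ'_{m,n}.$$
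Take $\beta=0$ or $\alpha=0$ in (27). This shows that these matrices have smallest eigenvalue $\gtrsim1$ almost everywhere on $G$ and $G'$, respectively.

On $G\times G'$, define
$$k_{m,n}(A,B)=H_m(A)^{-1/2}J_{m,n}^HJ'_{m,n}H'_n(B)^{-1/2},$$
and put $k_{m,n}=0$ elsewhere. Then $\|k_{m,n}\|_F\lesssim1$. Let $\mathcal L$ be the integral operator
$$(\mathcal L\beta)_m(A)=\operatorname{avg}_n\mathrm E_B\,k_{m,n}(A,B)\beta_n(B).$$
After rescaling $\alpha_m$ by $H_m^{1/2}$ and $\beta_n$ by $H_n'^{1/2}$, the form $\bar Q$ has identity diagonal blocks and off-diagonal block $\mathcal L$. So (27) gives $\|\mathcal L\|\le1-\chi$ for some $\chi\gtrsim1$.

Let $\hat{\mathcal L}$ be the matrix with blocks $M^{-1}k_{m,n}(A^{(m)},B^{(n)})$. We show that
$$\mathrm E\big|\|\hat{\mathcal L}\|^2-\|\mathcal L\|^2\big|\lesssim M^{-1/2}.\tag{28}$$

The operators $\mathcal L_m:\beta\mapsto(\mathcal L\beta)_m(A^{(m)})$ are independent and have Hilbert–Schmidt norm $\lesssim1$. The average $\operatorname{avg}_m\mathcal L_m^H\mathcal L_m$ has mean $\mathcal L^H\mathcal L$. Its mean squared Hilbert–Schmidt deviation is $\lesssim1/M$. Its operator norm equals that of the block matrix $(M^{-1}\mathcal L_m\mathcal L_{m'}^H)_{m,m'}$, where
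$$\mathcal L_m\mathcal L_{m'}^H=\operatorname{avg}_n\mathrm E_B\,k_{m,n}(A^{(m)},B)\,k_{m',n}(A^{(m')},B)^H .$$
The corresponding block of $\hat{\mathcal L}\hat{\mathcal L}^H$ is obtained by replacing each expectation by the value at $B^{(n)}$. Given $A^{(m)}$ and $A^{(m')}$, the terms with $n\notin\{m,m'\}$ are independent and have the correct means. The remaining terms change the average by $\lesssim1/M$. Each of the $M^2$ blocks thus has mean squared error $\lesssim M^{-3}$. Summing these errors proves (28).

By Markov's inequality, $\|\hat{\mathcal L}\|\le1-\chi/2$, except with probability $\lesssim M^{-1/2}$. Next apply Hoeffding's inequality, conditionally on the dataset that indexes each diagonal block of $Q$. Except with probability $M^{-2}$, all these blocks are within $\lesssim M^{-1/3}$ of $H_m(A^{(m)})$ and $H'_n(B^{(n)})$. If also all $A^{(m)}\in G$ and all $B^{(n)}\in G'$, then
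$$\begin{aligned}Q(\alpha,\beta)\ge{}&\frac\chi2\operatorname{avg}_m\big(\|H_m(A^{(m)})^{1/2}\alpha_m\|_F^2+\|H'_m(B^{(m)})^{1/2}\beta_m\|_F^2\big)\\&-\theta^{-O(1)}M^{-1/3}(\|\alpha\|^2+\|\beta\|^2).\end{aligned}$$
For small $\eta$, the first term dominates, which proves (ii). The total failure probability is at most $\theta^{-O(1)}M^{-1/2}\le M^{-1/3}/2$. ∎
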